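\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\co}{\operatorname{co}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\title{Existence, Uniqueness and Switching of Optimal Sources for Linear Dynamic Electromagnetic Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract} Ahmed, Rezaei and Loyka proved that the capacity of a linear electromagnetic channel in white Gaussian noise, used for a finite time, is attained on any weakly compact convex class of power limited sources. We treat the noncompact classes given by an average power limit and an arbitrary closed set $U$ of instantaneous values. The set $U$ may be unbounded or nonconvex. Capacity is attained, and the part of the signal that can reach the receiver in time has a unique optimal law. If $U$ is compact and there is no further power limit, this part is bang-bang. If $U$ is convex and capacity has positive slope in the power, the optimal source lies on a Lipschitz graph over finitely many modes.

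For finite $U$ and an impulse response that is smooth on the whole line, optimal signals have a bounded number of switchings, except possibly near and after the last time at which all symbols can still be told apart. Suppose also that the response and its derivatives decay exponentially and that it separates the symbols. Then capacity per unit time is attained by a stationary source with bounded switching rate. The switching results also hold for two-level signals through any nonzero stable strictly proper rational filter.

\par\noindent{\bf Key words:} Maxwell Equations, Channel Capacity, Relaxation, Bang-Bang Principle, Switching Times.\\
{\bf Subject Classification AMS(MOS):} 94A40, 49J30, 49K30, 35Q61

\section{Introduction}
Ahmed, Rezaei and Loyka \cite{ARL} posed the capacity problem for a wave guide as a control problem in which the control is the law of the transmitted waveform. Their main result (\cite{ARL}, Theorem 4.1) gives a maximizing law in any weakly compact convex class of power limited sources. This hypothesis excludes the usual transmitters: a power limit, a peak limit and a finite constellation all give noncompact classes. The theorem also asserts uniqueness, which needs a correction (Remark 3.1).

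Under a power limit alone, the problem is solved by Gaussian water filling \cite{Gal,Bak}. Under a peak limit, the optimal law has been studied in finite dimension since Smith \cite{Smi}; see \cite{CHK,DYPS,Li}. In continuous time the closest result is that of Ozarow, Wyner and Ziv \cite{OWZ}. They showed that two-level signals and peak limited signals give the same capacity on a scalar filtered channel. Their approximating signals switch arbitrarily fast, so the argument gives neither a two-level maximizer nor a finite switching rate. Later work gives capacity bounds and achievable rates with restricted switching \cite{SB,CS,PMS,MKS}, largely for the ideal low pass filter. That filter is not causal and is not treated here. For a different, noiseless model with a receiver of finite precision, Honig, Boyd, Gopinath and Rantapaa \cite{HBGR} obtained optimal two-level signals with finitely many sign changes when the filter is rational.

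We prove existence, and uniqueness of the visible part of the signal, for every closed set of values and any number of antennas. For finite sets of values and regular impulse responses, we then bound the switchings of the exact maximizer. We know of no earlier result of either kind for the Shannon capacity of these channels. The main observation is that the information density is a squared norm minus a convex function whose Hessian has finite trace. A function of this kind cannot be maximal along infinitely many independent directions.

Section 2 describes the channels and Section 3 formulates the problem. Section 4 proves the existence and uniqueness theorem. Section 5 treats switching, and Section 6 lists what remains open.

\head{Some notations:} Put $I=[0,T]$, $X=L_2(I,\R^n)$ and $Z=L_2(I,\R^m)$. We write $|\cdot|$ for Euclidean and matrix operator norms, $\|\cdot\|$ and $\|\cdot\|_1$ for $L_2$ and $L_1$ norms, and $(\cdot,\cdot)$ for scalar products. Relative entropy is $D(\cdot\|\cdot)$. The set of Borel probability measures on $X$ with finite second moment is $M_2(X)$, and the convex hull of $U$ is $\co U$.

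\section{Channel Dynamics}
The field starts at rest and the sensors are linear. The noiseless output is then
\[
(Fx)(t)=\int_0^t h(t-s)x(s)\,ds .
\]
We always assume that $h:\R\to\R^{m\times n}$ is locally square integrable and vanishes for $t<0$. Sections 3 and 4 need nothing more. Section 5 uses the following conditions.
\begin{itemize}
\item[(H1)] The restriction of $h$ to $[0,T]$ is $C^1$.
\item[(H2)] $h\in C^\infty(\R)$.
\item[(H3)] $h$ is smooth on $[0,\infty)$, and there is $\alpha>0$ with $e^{\alpha t}h^{(j)}\in L_2(0,\infty)$ for all $j\ge0$.
\end{itemize}
We indicate when they hold for the two models of \cite{ARL} in a bounded domain $\Omega$.

\subsection{Channel with Distributed Sources}
The state of the field solves $\dot\zeta=\mathcal A\zeta+\mathcal Cx$, where the wave operator $\mathcal A$ generates a semigroup $\mathcal S(t)$. The columns of $\mathcal C$ are given by the antenna profiles $\varphi_i$. With a bounded sensor operator $\mathcal D$ we have $h(t)=\mathcal D\mathcal S(t)\mathcal C$. So (H1) holds if $\mathcal C$ maps into the domain of $\mathcal A$.

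If $\varphi_i\in C_c^\infty(\Omega)$, then $h^{(j)}(t)=\mathcal D\mathcal S(t)\mathcal A^j\mathcal C$ for $t\ge0$. The operator $\mathcal A$ does not enlarge supports. Hence, if the sensors lie outside the supports of the $\varphi_i$, every $h^{(j)}(0)$ vanishes and (H2) holds. The same formula gives (H3) if damping makes the semigroup exponentially stable. The guides in \cite{ARL} are lossless, so (H3) is an additional physical assumption.

\subsection{Channel with Boundary Sources}
Let $\partial\Omega$ be smooth, and let the electric field solve the wave equation, with unit speed and Dirichlet data $\sum_i x_i(t)\varphi_i$, where $\varphi_i\in L_2(\partial\Omega)$. Let the $l$-th sensor integrate the field against $\beta_l\in C_c^\infty(\Omega)$. Green's formula gives
\[
h_{li}(t)=-\int_{\partial\Omega}(\partial_\nu w_l(t),\varphi_i),
\]
where $w_l$ solves the homogeneous Dirichlet problem with initial data $(0,\beta_l)$. The function $w_l$ is smooth in time with values in $H^2(\Omega)$. At $t=0$ all its time derivatives vanish near $\partial\Omega$. Thus (H2) holds again.

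\section{Formulation of the Communication Problem}
\subsection{Admissible Sources}
The receiver observes $dy=(Fx)(t)\,dt+dW$ on $I$. Here $W$ is a standard Brownian motion in $\R^m$, independent of $x$. Let $J(\mu)$ be the mutual information of $x$ and $y$ when $x$ has law $\mu$. It is a concave function of $\mu$. For a nonempty closed set $U\subset\R^n$ and $r\ge r_0:=\min_U|u|^2$, define
\begin{align*}
S_r&=\Big\{\mu\in M_2(X):\int\|x\|^2\,d\mu\le rT\Big\},\\
\M(U,r)&=\{\mu\in S_r:\ x(t)\in U\text{ for a.e. }t,\ \mu\text{-almost surely}\}.
\end{align*}
The capacity is $C_T=\sup\{J(\mu):\mu\in\M(U,r)\}$.

\subsection{Visible Part of a Signal}
For $b\in\R^n$, let the delay $d(b)\in[0,\infty]$ be the infimum of the essential support of $h(\cdot)b$. The sets $\{b:d(b)\ge s\}$ are nested subspaces, so $d$ takes finitely many values.

Let $h_tb\in Z$ be the restriction of $h(\cdot-t)b$ to $I$. It is continuous in $t$, and $Fx=\int_Ih_tx(t)\,dt$. If $h_tb\ne0$, its support begins at $t+d(b)$. We shall use the fact that nonzero functions whose supports begin at distinct points are linearly independent.

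Let $\Pi_t$ be the orthogonal projection of $\R^n$ with kernel
\[
\{b:h_tb=0\}=\{b:d(b)\ge T-t\}.
\]
We call $(\Pi x)(t)=\Pi_tx(t)$ the \emph{visible part} of $x$. It omits only what is sent too late to arrive by time $T$. Clearly $F\Pi=F$. When $n>m$, the kernel of $F$ can be much larger than that of $\Pi$.

\head{Remark 3.1} If $0\neq v\in\ker F$ and $\|v\|^2\le rT$, then $J$ vanishes on the weakly compact convex set $\{p\delta_0+(1-p)\delta_v:0\le p\le1\}\subset S_r$. Such $v$ exist for $r>0$ whenever there is a propagation delay. So the uniqueness asserted in (\cite{ARL}, Theorem 4.1) fails in general. Strict concavity gives uniqueness of the output law only.

\subsection{Information Density}
The operator $F$ is Hilbert-Schmidt. Put $R=F^*F$, and choose an orthonormal basis $\{e_k\}$ of $X$ with $Re_k=\rho_ke_k$. Then $\sum\rho_k<\infty$. By the Cameron-Martin formula, $z=\sum_ke_k\int_I(Fe_k,dy)\in X$ is a sufficient statistic. Given $x$, its law $P_x$ is Gaussian with mean $Rx$ and covariance $R$, and
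\[
\frac{dP_x}{dP_0}(z)=p_x(z):=\exp\big\{(x,z)-\tfrac12\|Fx\|^2\big\}.
\]
For $\mu\in M_2(X)$ put $p_\mu=\int p_x\,d\mu$, $P_\mu=p_\mu P_0$ and $i_\mu(x)=D(P_x\|P_\mu)$. Then $J(\mu)=\int i_\mu\,d\mu$. More generally, for every probability measure $Q$ we have the standard identity
\begin{equation}\label{gold}
\int D(P_x\|Q)\,\mu(dx)=J(\mu)+D(P_\mu\|Q).
\end{equation}
Characteristic functions show that $P_\mu$ determines the law of $Rx$, and hence that of $Fx$. Further,
\begin{equation}\label{split}
i_\mu(x)=\tfrac12\|Fx\|^2-\Phi_\mu(x),\qquad \Phi_\mu(x)=\int\log p_\mu(Rx+z)\,P_0(dz).
\end{equation}
By H\"older's inequality $\Phi_\mu$ is convex. By convexity of relative entropy,
\[
0\le i_\mu(x)\le\tfrac12\int\|F(x-x')\|^2\mu(dx').
\]
Thus $\Phi_\mu$ is a locally bounded convex function of $Fx$, and $i_\mu$ is a continuous function of $Fx$.

\section{Channel Capacity}
\head{Theorem 4.1} \emph{Let $U\subset\R^n$ be nonempty and closed, and let $r\ge r_0$.}
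\begin{itemize}
\item[(i)] \emph{$J$ attains its supremum on $\M(U,r)$.}
\item[(ii)] \emph{The law of $\Pi x$ is the same under all maximizers. In particular, the maximizer is unique if $d(b)=0$ for all $b\ne0$.}
\item[(iii)] \emph{Let $U$ be compact and $r\ge\max_U|u|^2$. Then under every maximizer, almost surely, $\Pi_tx(t)$ is an extreme point of $\Pi_t\co U$ for a.e. $t$.}
\item[(iv)] \emph{Let $U$ be convex and $r>r_0$. Suppose that the left derivative $\lambda$ of the capacity with respect to the energy $rT$ is positive. Then the maximizer is unique. It is carried by the graph of a Lipschitz map from a subset of the finite dimensional space $X_\lambda=\operatorname{span}\{e_k:\rho_k\ge2\lambda\}$ into $X_\lambda^\perp$.}
\end{itemize}

We relax the problem and then show that a relaxed maximizer gains nothing from the relaxation. This plan is classical in the calculus of variations \cite{ET,CC}. Three lemmas are needed.

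Use the basis $\{e_k\}$ to regard $X$ as a Borel subset of the product space $\R^{\mathbb N}$. Closed balls of $X$ are compact there, and on them the product topology is the weak topology. By the \emph{coordinate topology} on measures we mean weak convergence on $\R^{\mathbb N}$. For the finite dimensional counterpart of the first lemma, see Wu and Verd\'u \cite{WV}.

\head{Lemma 4.2} \emph{$J$ is bounded and upper semicontinuous on $S_r$ in the coordinate topology.}

\head{Proof.} In coordinates, the channel consists of independent scalar Gaussian channels with power gains $\rho_k$. Hence $J(\nu)\le\frac12\sum_k\log\big(1+\rho_k\int(x,e_k)^2d\nu\big)$. For $\delta>0$, only finitely many $\rho_k$ exceed $2\delta$. So there is a constant $K_\delta$ such that
\[
J(\nu)\le K_\delta+\delta\int\|x\|^2\,d\nu\qquad(\nu\in M_2(X)).
\]
This proves boundedness.

Let $\mu_j\to\mu$ in $S_r$. Let $B_L$ be the closed ball of radius $L$, and put $\pi_j=\mu_j(X\setminus B_L)\le rT/L^2$. Apply the chain rule with the indicator of $B_L$. For the conditional law on $B_L$ use \eqref{gold} with $Q=P_\mu$, and for the conditional law on the complement use the last bound. With $H_2$ the binary entropy, this gives
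\[
J(\mu_j)\le H_2(\pi_j)+\int_{B_L}i_\mu\,d\mu_j+\pi_jK_\delta+\delta rT.
\]
Since $F$ is compact, $i_\mu$ is weakly continuous on $B_L$. It is also nonnegative, so $i_\mu1_{B_L}$ is bounded and upper semicontinuous on $\R^{\mathbb N}$. The upper limit of the integral is therefore at most $J(\mu)$. Now let $L\to\infty$ and then $\delta\to0$. $\bullet$

\medskip
The next lemma counts the directions along which $i_\mu$ can have a maximum. It uses the identity of Hatsell and Nolte \cite{HN} between the Hessian of the log likelihood and the posterior covariance.

\head{Lemma 4.3} \emph{Let $\mu\in M_2(X)$. There is a Borel function $\tau:X\to[0,\infty]$, depending only on $Fx$, with $\int\tau\,d\mu<\infty$ and with the following property. Let $x\in X$, and let $\mathcal V\subset X$ be a linear subspace such that every $v\in\mathcal V$ satisfies}
\begin{equation}\label{mid}
i_\mu(x+\varepsilon v)+i_\mu(x-\varepsilon v)\le2i_\mu(x)\quad\text{for all small }\varepsilon>0.
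\end{equation}
\emph{Then $\dim F\mathcal V\le\tau(x)$.}

\head{Proof.} Let $\mu_z(dx')=p_{x'}(z)\mu(dx')/p_\mu(z)$ be the posterior law, and set
\[
\tau(x)=\iint\|Fx'\|^2\,\mu_z(dx')\,P_x(dz).
\]
Then $\int\tau\,d\mu=\int\|Fx\|^2d\mu<\infty$.

Let $\Sigma_v(z)$ be the variance of $(Fx',Fv)$ under $\mu_z$. For $P_x$-a.e. $z$, the function $s\mapsto\log p_\mu(z+sRv)$ is finite at all integers, because $P_{x+sv}\ll P_0$. By convexity it is finite everywhere. Up to a constant it is a cumulant generating function, and its second derivative is $\Sigma_v(z+sRv)$. Tonelli's theorem gives, for all $\varepsilon>0$,
\[
\Phi_\mu(x+\varepsilon v)+\Phi_\mu(x-\varepsilon v)-2\Phi_\mu(x)
=\int_{-\varepsilon}^{\varepsilon}(\varepsilon-|s|)f(s)\,ds,
\qquad f(s)=\int\Sigma_v\,dP_{x+sv}.
\]
So $f$ is finite at some $s_1<0$ and some $s_2>0$. On $[s_1,s_2]$ the density $p_{x+sv}$ is bounded by a constant multiple of $p_{x+s_1v}+p_{x+s_2v}$. Hence $f$ is finite and continuous there.

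Divide by $\varepsilon^2$ and use \eqref{split} and \eqref{mid}. We obtain $\|Fv\|^2\le\int\Sigma_v\,dP_x$ for $v\in\mathcal V$. If $v_1,\dots,v_N\in\mathcal V$ have orthonormal images under $F$, summation and Bessel's inequality give $N\le\tau(x)$. $\bullet$

\medskip
Define the relaxed power
\[
c(w)=\inf\Big\{\sum\alpha_j|u_j|^2:\ w=\sum\alpha_ju_j\Big\},
\]
where the infimum is over finite convex combinations of points of $U$. The function $c$ is convex and is finite exactly on $\co U$. Also $c(w)\ge|w|^2$, with equality on $U$.

For selections we use the Arsenin-Kunugui theorem (\cite{Kec}, Theorem 18.18). It says that a Borel set with $\sigma$-compact sections in a product of Polish spaces has a Borel projection and admits a Borel selection.

\head{Lemma 4.4} \emph{The function $c$ is lower semicontinuous. There are Borel maps $\omega:\co U\to U$ and $a:\co U\to(0,1]$ such that, with $b=a(w)(\omega(w)-w)$,}
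\begin{equation}\label{sel}
|\omega(w)|^2\le c(w),\qquad c(w+b)+c(w-b)\le2c(w).
\end{equation}

\head{Proof.} By Carath\'eodory's theorem, combinations of $n+2$ points suffice. Take a sequence of these with bounded cost and with barycentres tending to $w$. Pass to a subsequence along which the weights converge. If $\alpha_j$ has a positive limit, then $u_j$ is bounded and may be assumed to converge in $U$. If $\alpha_j\to0$, then $|\alpha_ju_j|^2=\alpha_j\cdot\alpha_j|u_j|^2\to0$. So we obtain a combination for $w$ whose cost is at most the lower limit of the costs. This proves lower semicontinuity and shows that the infimum is attained.

Take an optimal combination with positive weights, and let $u_1$ have least norm among its points. Then $|u_1|^2\le c(w)$. The two systems of weights $(1\mp\alpha_1)\alpha_j\pm\alpha_1\delta_{1j}$ are nonnegative and average to $\alpha_j$. Their barycentres are $w\pm\alpha_1(u_1-w)$. Hence $(\omega,a)=(u_1,\alpha_1)$ satisfies \eqref{sel}. For fixed $w$ the solutions of \eqref{sel} form a closed subset of $U\times(0,1]$, so a Borel selection exists. $\bullet$

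\head{Proof of Theorem 4.1.} If $r=r_0$, replace $U$ by $\{u\in U:|u|^2=r_0\}$ and $r$ by a larger number. This does not change $\M(U,r)$, and in case (iii) it does not change $U$. So assume $r>r_0$.

\emph{Step 1: the relaxed problem.} Put $\En(x)=\int_Ic(x(t))\,dt$. This functional is convex, is lower semicontinuous by Fatou's lemma, and dominates $\|x\|^2$. Its sublevel sets are therefore compact in $\R^{\mathbb N}$. By Prohorov's theorem,
\[
\mathcal R(E)=\Big\{\mu:\int\En\,d\mu\le E\Big\}
\]
is compact in the coordinate topology. Also $\M(U,r)\subset\mathcal R(rT)\subset S_r$. By Lemma 4.2, $J$ has a maximizer $\mu^*$ on $\mathcal R(rT)$. Write $i=i_{\mu^*}$, and let $\tau$ be the function that Lemma 4.3 assigns to $\mu^*$.

\emph{Step 2: the multiplier.} The function $G(E)=\sup_{\mathcal R(E)}J$ is finite, concave and nondecreasing for $E\ge r_0T$. Let $\lambda\ge0$ be any supergradient at $rT$, and put $\kappa=G(rT)-\lambda rT$. Then $J(\mu)-\lambda\int\En\,d\mu\le\kappa$ whenever the integral is finite. Equality holds for every relaxed maximizer.

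Let $\En(x)<\infty$ and $\mu_\varepsilon=(1-\varepsilon)\mu^*+\varepsilon\delta_x$. By \eqref{gold}, $J(\mu_\varepsilon)\ge(1-\varepsilon)J(\mu^*)+\varepsilon i_{\mu_\varepsilon}(x)$. Hence $i_{\mu_\varepsilon}(x)-\lambda\En(x)\le\kappa$. Lower semicontinuity of relative entropy yields the usual Kuhn-Tucker inequality (compare \cite{Smi}):
\begin{equation}\label{KT}
i(x)-\lambda\En(x)\le\kappa\qquad\text{if }\En(x)<\infty .
\end{equation}
Integrate this against any relaxed maximizer $\mu$ and use \eqref{gold}. We find that $P_\mu=P_{\mu^*}$ and that equality holds in \eqref{KT} $\mu$-almost surely. In particular, all relaxed maximizers give $Fx$ the same law.

Call $x$ a \emph{contact point} if $\En(x)$ and $\tau(x)$ are finite and equality holds in \eqref{KT}. Every relaxed maximizer is carried by contact points.

\emph{Step 3: rigidity.} Let $x$ be a contact point and $b\in X$. We claim that
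\begin{equation}\label{flat}
\En(x\pm b)<\infty,\qquad\lambda\big[\En(x+b)+\En(x-b)-2\En(x)\big]=0
\end{equation}
implies $\Pi b=0$.

By convexity of $c$, condition \eqref{flat} remains true for $\phi b$ whenever $\phi:I\to[-1,1]$ is measurable. So \eqref{KT} gives $i(x+\phi b)+i(x-\phi b)\le2i(x)$. By Lemma 4.3, the space $\{F(\phi b):\phi\in L_\infty(I)\}$ is finite dimensional, and therefore closed. By Lebesgue's differentiation theorem it contains $h_tb(t)$ for a.e. $t$.

If $\Pi b\ne0$, these vectors are nonzero on a set of positive measure. On a subset of positive measure $d(b(t))$ is constant. The corresponding vectors have supports that begin at distinct points, so infinitely many of them are linearly independent. This contradiction proves the claim.

\emph{Step 4: existence.} For a contact point $x$, put $\tilde x=\omega\circ x$ and $b=(a\circ x)(\tilde x-x)$. By \eqref{sel} and convexity, $\|\tilde x\|^2\le\En(x)$ and \eqref{flat} holds. Since $a>0$, Step 3 gives $\Pi\tilde x=\Pi x$. Thus $F\tilde x=Fx$.

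The map $x\mapsto\tilde x$ is Borel, because local averages give a jointly Borel version of $(x,t)\mapsto x(t)$. The image of $\mu^*$ under this map belongs to $\M(U,r)$ and has information $J(\mu^*)$. This proves (i). It also shows that every maximizer on $\M(U,r)$ is a relaxed maximizer.

\emph{Step 5: uniqueness.} Let $x_1,x_2$ be contact points with $Fx_1=Fx_2$, and let $x$ be their midpoint. The functions $i$ and $\tau$ take the same values at these three points. By \eqref{KT},
\[
\lambda\En(x)\ge i(x)-\kappa=\lambda\En(x_1)=\lambda\En(x_2).
\]
Convexity forces equality. So $x$ is a contact point and $b=(x_1-x_2)/2$ satisfies \eqref{flat}. Hence $\Pi x_1=\Pi x_2$. Any two maximizers give $Fx$ the same law, so they can be coupled with $Fx_1=Fx_2$ almost surely. This proves (ii).

\emph{Step 6: extreme values.} In case (iii), $G$ is constant on $[rT,\infty)$, so we may take $\lambda=0$. Suppose that the assertion fails for a contact point $x$. By measurable selection there are $\co U$-valued functions $x_+$ and $x_-$ with $\Pi(x_++x_-)=2\Pi x$ and $\Pi x_+\ne\Pi x_-$. Their midpoint has the same image under $F$ as $x$, so it is a contact point. Step 3 with $b=(x_+-x_-)/2$ gives a contradiction.

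\emph{Step 7: the graph.} In case (iv), the relaxed and original problems coincide, and the left derivative $\lambda$ is a supergradient. Let $x_1,x_2$ be contact points with midpoint $x$ and difference $v$. By \eqref{KT}, \eqref{split} and convexity of $\Phi_{\mu^*}$,
\[
\kappa\ge i(x)-\lambda\|x\|^2\ge\kappa-\tfrac18\|Fv\|^2+\tfrac\lambda4\|v\|^2 .
\]
Thus $2\lambda\|v\|^2\le\|Fv\|^2$. So $F$ is injective on contact points, which gives uniqueness. Write $v=v'+v''$ with $v'\in X_\lambda$ and $v''\perp X_\lambda$. The norm $\rho_*$ of $R$ on $X_\lambda^\perp$ is less than $2\lambda$, and
\[
(2\lambda-\rho_*)\|v''\|^2\le\|F\|^2\|v'\|^2 .
\]
This is the Lipschitz property. $\bullet$

\head{Remark 4.5} A weakly compact subset of $S_r$ is compact in the coordinate topology. So Lemma 4.2 contains the existence statement of \cite{ARL}, without convexity.

In case (iii), $U$ and $\co U$ have the same relaxed class, and hence the same capacity. This is the finite horizon vector form of the equality in \cite{OWZ}, now with attainment. By (ii), the optimal visible parts for a polytope and for its set of vertices have the same law in that case.

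For $U=\R^n$, water filling uses exactly the modes with $\rho_k>2\lambda$. So the threshold in (iv) cannot be raised.

\section{Maximizing Source Measure}
Now let $U$ be finite with at least two points. Put
\[
A=\max_U|u|,\qquad T_U=T-\max_{u\ne u'}d(u-u'),
\]
where the second maximum is over $u,u'\in U$. After time $T_U$ some pair of symbols can no longer be told apart. We call $t\in(0,T)$ a \emph{switching time} of $x$ if $x$ is not a.e. constant in any neighbourhood of $t$. The following alternative to (H2) allows a response with an abrupt onset.
\begin{itemize}
\item[(H2$'$)] $n=1$, $U=\{-A,A\}$, and the restriction of $h$ to $[0,\infty)$ is $C^\infty$.
\end{itemize}

\head{Theorem 5.1} \emph{Let $U$ be finite and $r\ge r_0$. The following hold almost surely under every maximizer on $\M(U,r)$.}
\begin{itemize}
\item[(a)] \emph{Under {\rm(H1)}, the switching times have at most $\binom{\#U}{2}N_0$ accumulation points in $[0,T_U)$, where $N_0=\#\{k:A^2T\rho_k\ge1\}$.}
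\item[(b)] \emph{Under {\rm(H2)} or {\rm(H2$'$)}, for each $T'<T_U$ the number of switching times in $[0,T']$ is bounded by a constant that depends only on $h,U,T,T'$.}
\item[(c)] \emph{Assume {\rm(H2)} or {\rm(H2$'$)}. Assume also {\rm(H3)}, and that $h(\cdot)(u-u')\not\equiv0$ for all distinct $u,u'\in U$. Then each interval of length at most one in $[0,T-\Delta]$ contains at most $N$ switching times, where $N$ and $\Delta$ depend only on $h$ and $U$.}
\end{itemize}

The case $r=r_0$ reduces to a subset of $U$, as before, so assume $r>r_0$. Fix a maximizer $\mu$, a multiplier $\lambda$ and a $U$-valued contact point $x$. Define
\[
q(\eta)=\|\eta\|^2-A^2\|F^*\eta\|_1^2,\qquad\eta\in Z .
\]
This function is continuous and homogeneous of degree two. It need not be positive. We begin with a maximum principle that retains a second order term.

\head{Lemma 5.2} \emph{There is $\bar x\in X$ with $|\bar x(t)|\le A$ for which the following holds. Put $e=F(x-\bar x)$ and $H(t,u)=(h_tu,e)-\lambda|u|^2$. Then every $U$-valued $x'\in X$ satisfies}
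\begin{equation}\label{MP}
\tfrac12q(F(x'-x))\le\int_I\big[H(t,x(t))-H(t,x'(t))\big]\,dt .
\end{equation}
\emph{Moreover, $H(t,x(t))=\max_UH(t,\cdot)$ for a.e. $t$.}

\head{Proof.} Put $\bar x=\iint x''\,\mu_z(dx'')P_x(dz)$ and $v=x'-x$. The source is bounded by $A$, so $\Sigma_v\le A^2\|Rv\|_1^2$. Taylor's formula for $\log p_\mu(z+sRv)$ gives
\[
\Phi_\mu(x')\le\Phi_\mu(x)+(\bar x,Rv)+\tfrac12A^2\|Rv\|_1^2 .
\]
By \eqref{split}, $i(x')-i(x)\ge(e,Fv)+\frac12q(Fv)$. By \eqref{KT}, the left side is at most $\lambda(\|x'\|^2-\|x\|^2)$. This proves \eqref{MP}.

If $x'$ differs from $x$ only on an interval of length $\varepsilon$, the left side of \eqref{MP} is $O(\varepsilon^2)$. Lebesgue differentiation gives the last assertion. $\bullet$

\medskip
We may not assume that switching times are isolated. Let $V(t)$ be the set of values that $x$ takes with positive measure in every neighbourhood of $t$. Then $V(s)\subset V(t)$ for $s$ near $t$. The set of switching times is $S=\{t:\#V(t)\ge2\}$, and it is closed in $(0,T)$.

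For $u\ne u'$, let $S_{uu'}$ be the set of $t\in S$ such that $u,u'\in V(s)$ for all $s\in S$ in some neighbourhood of $t$. \emph{The union of the sets $S_{uu'}$ is dense in $S$.} Indeed, if an open set meets $S$, choose a point $t$ of the intersection with $\#V(t)$ least. Then $V(s)=V(t)$ for all $s\in S$ near $t$.

Fix $u\ne u'$, and write
\[
g=h(\cdot)(u-u'),\qquad g_t=h_t(u-u'),\qquad\psi(t)=H(t,u)-H(t,u').
\]
Up to an additive constant, $\psi(t)=\int_t^T(g(s-t),e(s))\,ds$. The function $e$ is continuous, so $\psi\in C^1(I)$ under (H1). Each of (H2) and (H2$'$) implies (H1). The next lemma adapts the classical second variation with respect to switching times \cite{ASZ,MO}.

\head{Lemma 5.3} \emph{Assume {\rm(H1)}. Then $\psi=0$ on $S_{uu'}$. For finitely many distinct $t_j\in S_{uu'}$ and real numbers $a_j$,}
\begin{equation}\label{second}
q\Big(\sum a_jg_{t_j}\Big)\le\sum a_j^2|\psi'(t_j)| .
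\end{equation}

\head{Proof.} By continuity, every element of $V(t)$ maximizes $H(t,\cdot)$. This gives the first assertion. It also gives small disjoint open intervals $O_j\ni t_j$ with $\psi=0$ on $S\cap O_j$. Put $L_j=\sup_{O_j}|\psi'|$.

Suppose $a_j>0$. The set $\{x=u'\}\cap O_j$ has positive measure. Either it meets $S$ in positive measure, or it contains almost all of a component of $O_j\setminus S$. Such a component has an endpoint at which $\psi=0$. In both cases, for all small $\varepsilon$ the set has a subset $E_j$ of measure $\varepsilon|a_j|$ with
\[
\int_{E_j}|\psi|\,dt\le\tfrac12L_j\varepsilon^2a_j^2 .
\]
Set $x'=u$ on $E_j$. If $a_j<0$, interchange $u$ and $u'$ in this construction. Elsewhere let $x'=x$.

Then $\varepsilon^{-1}F(x'-x)$ is the sum over $j$ of $a_j$ times the average of $g_t$ over $E_j$. By \eqref{MP}, the value of $q$ at this vector is at most $\sum L_ja_j^2$. Shrinking the $O_j$ proves \eqref{second}. $\bullet$

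\medskip
We apply \eqref{second} to divided differences. For distinct $t_0,\dots,t_k$ with $k\ge1$, take
\begin{equation}\label{coef}
a_j=k!\Big/\prod_{l\ne j}(t_j-t_l).
\end{equation}
The Curry-Schoenberg formula \cite{dB} states that $\sum a_jf(t_j)=\int f^{(k)}B$, where $B$ is a probability density on the convex hull of the nodes. Thus
\begin{equation}\label{spline}
\eta:=\sum a_jg_{t_j}=(-1)^k\,(\partial^kg*B)|_I,
\end{equation}
where $\partial$ is the distributional derivative on $\R$.

\head{Lemma 5.4} \emph{Let $k\ge0$, and let $\theta_0,\dots,\theta_{2k+1}$ be a strictly monotone sequence of zeros of $\psi$. Suppose that $\psi\in W^{2k+2,\infty}$ and $|\psi^{(2k+2)}|\le M$ on their convex hull. Put $t_j=\theta_{2j}$ for $0\le j\le k$. Then}
\[
|\psi'(t_j)|\le\frac{M|\theta_{2k+1}-\theta_0|}{(2k+2)!}\prod_{l\ne j}(t_j-t_l)^2 .
\]

\head{Proof.} The interpolation remainder gives $|\psi(t)|\le M\prod_p|t-\theta_p|/(2k+2)!$. Divide by $|t-t_j|$ and let $t\to t_j$. For the odd indices, use $|t_j-\theta_{2l+1}|\le|t_j-t_l|$ when $l<j$, and $|t_j-\theta_{2l-1}|\le|t_j-t_l|$ when $l>j$. The remaining factor $|t_j-\theta_{2k+1}|$ is at most $|\theta_{2k+1}-\theta_0|$. $\bullet$

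\head{Proof of Theorem 5.1.} \emph{Part (a).} By density, an accumulation point of $S$ is an accumulation point of some $S_{uu'}$. Fix the pair. At each accumulation point $t<T_U$ of $S_{uu'}$ we have $\psi'(t)=0$. The corresponding vectors $g_t$ are linearly independent. Passing to the limit in \eqref{second} shows that $q\le0$ on their span. So $\|\eta\|^2\le A^2T\|F^*\eta\|^2$ on this span. By the minimax principle, its dimension is at most $N_0$.

\smallskip
\emph{Part (b) under {\rm(H2)}.} Suppose that $2k+2$ points of $S_{uu'}$ lie in an interval of length $\ell$. Take every second one as a node. By \eqref{second}, \eqref{coef} and Lemma 5.4, the vector \eqref{spline} satisfies
\begin{equation}\label{small}
q(\eta)\le M_k\ell,\qquad M_k=2A\|h\|_{L_1(0,T)}\|g^{(2k+2)}\|_{L_1(0,T)} .
\end{equation}
Here we used $|e(t)|\le2A\|h\|_{L_1(0,T)}$, which gives $|\psi^{(2k+2)}|\le M_k$.

Fix $t^*\in[0,T']$ and put $f_k=g^{(k)}(\cdot-t^*)|_I$. Then $f_0\ne0$ and $f_{k-1}=Kf_k$, where $K$ is integration from $0$. Since $\|K^k\|\le T^k/k!$, the ratios $\|f_k\|/\|f_{k-1}\|$ are unbounded. So along a subsequence $Kf_k/\|f_k\|\to0$. As $K$ is injective, $f_k/\|f_k\|$ tends weakly to zero along this subsequence. Compactness of $F^*$ now gives a $k\ge1$ with $q(f_k)>0$.

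As the nodes approach $t^*$, the vector \eqref{spline} tends to $\pm f_k$, while the right side of \eqref{small} tends to zero. Hence some neighbourhood of $t^*$ contains at most $2k+1$ points of $S_{uu'}$. Both $k$ and the neighbourhood are independent of $x$ and $r$. Intersect these neighbourhoods over all pairs. By density, the number of points of $S$ in the intersection is bounded as well. Finitely many such intersections cover $[0,T']$.

\smallskip
\emph{Part (c) under {\rm(H2)}.} Here the norms of $h$, $g$ and their derivatives are taken on $\R$. We first show that
\begin{equation}\label{ratio}
\|g^{(k-1)}\|_1/\|g^{(k)}\|\longrightarrow0\qquad(k\to\infty).
\end{equation}
For $0\le j\le k$ put $m_j=\|e^{\alpha(1-j/k)t}g^{(j)}\|$. These numbers are positive, and $m_0$ does not depend on $k$. Integration by parts and the Cauchy-Schwarz inequality give
\[
m_j^2\le m_{j-1}m_{j+1}+2\alpha m_{j-1}m_j\qquad(1\le j<k).
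\]
So $\chi_j=m_j/m_{j-1}$ satisfies $\chi_j\le\chi_{j+1}+2\alpha$. It follows that $(m_k/m_0)^{1/k}\le\chi_k+2\alpha k$.

Let $d=d(u-u')$. All derivatives of $g$ vanish at $d$. So for every $\varepsilon>0$,
\[
0<\|g\|_{L_2(d,d+\varepsilon)}\le\varepsilon^km_k/k!.
\]
Therefore $m_k^{1/k}/k\to\infty$, and hence $\chi_k/k\to\infty$. Since $\|g^{(k-1)}\|_1\le(k/2\alpha)^{1/2}m_{k-1}$, we obtain \eqref{ratio}.

Fix $k$ with $A\|h'\|_1\|g^{(k-1)}\|_1\le\frac14\|g^{(k)}\|$. Let the nodes lie in an interval of length $\ell$ within $[0,T-\Delta]$. Then
\begin{align*}
\|\eta\|&\ge\|g^{(k)}\|-\ell\|g^{(k+1)}\|-\|g^{(k)}\|_{L_2(\Delta,\infty)},\\
\|F^*\eta\|_1&\le\|h'\|_1\|g^{(k-1)}\|_1+\|h\|_1\|g^{(k)}\|_{L_1(\Delta,\infty)} .
\end{align*}
For the second bound, extend the integral defining $F^*\eta$ to the whole line, integrate by parts once, and estimate the part beyond $T$ separately.

Choose $\Delta$ large and $\ell$ small, independently of $T$. Then $q(\eta)\ge\frac14\|g^{(k)}\|^2$. By (H3), $M_k$ is bounded in $T$, so this contradicts \eqref{small} once $\ell$ is small enough. Thus each such interval contains at most $2k+1$ points of $S_{uu'}$. Summing over the pairs, using density and enlarging $\Delta$ by one proves (c).

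\smallskip
\emph{Parts (b) and (c) under {\rm(H2$'$)}.} Take $u=A$ and $u'=-A$, so that $g=2Ah$ and $S=S_{uu'}$. If all right derivatives of $g$ vanish at $0$, then (H2) holds. Otherwise let $\gamma=g^{(k-1)}(0+)$ be the first nonzero one, where $k\ge1$. In this part, $g^{(j)}$ is the ordinary derivative on $[0,\infty)$, extended by zero.

We have $e=g*w$ with $w=(x-\bar x)/(2A)$ and $|w|\le1$. Hence $e^{(j)}=g^{(j)}*w$ for $j<k$, and $e^{(k)}=\gamma w+g^{(k)}*w$. The functions $G_j(t)=\int_t^T(g^{(j)}(s-t),e(s))\,ds$ satisfy
\[
G_j'=-(g^{(j)}(0+),e)-G_{j+1},\qquad G_0=\psi.
\]
Differentiating $2k$ times shows that $\psi\in W^{2k,\infty}$ and
\begin{equation}\label{top}
\psi^{(2k)}=(-1)^k|\gamma|^2w+f,
\end{equation}
where $f$ is Lipschitz. Its Lipschitz constant is bounded in terms of $|g^{(j)}(0+)|$ and $\|g^{(j)}\|_{L_1(0,T)}$ for $j\le2k+1$. This bound and those below are uniform in $x$ and $r$. Under (H3) they are also uniform in $T$.

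It suffices to bound the number of switching times in all intervals of some fixed small length. Suppose this is impossible. Then there is a sequence of contact points with finite sets of switching times whose cardinalities tend to infinity and whose diameters $\delta$ tend to zero. Along the sequence $r$ may vary, and under (H3) so may $T$.

Some group of $2k$ consecutive points of the set has diameter $o(\delta)$. One of the two outermost points of the set, which we call $t_k$, is at distance at least $\delta/3$ from this group. Label the group $\theta_0,\dots,\theta_{2k-1}$ in the direction of $t_k$. Put $t_j=\theta_{2j}$ for $j<k$, and let $\ell=|t_k-t_0|$. We estimate both sides of \eqref{second} with the coefficients \eqref{coef}.

By \eqref{spline}, $\eta=\pm(\gamma B+g^{(k)}*B)$ on $I$. The second term is bounded in $L_2$, and $\eta$ is bounded in $L_1$. So $\|F^*\eta\|_1$ is bounded. Since $\|B\|^2\ge1/\ell$, we get
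\begin{equation}\label{gain}
q(\eta)\ge(|\gamma|^2-o(1))/\ell .
\end{equation}

For the other side, put $\Psi(s)=\ell^{-2k}\psi(t_0+s(t_k-t_0))$ on $[0,1]$. By \eqref{top}, the essential oscillation of $\Psi^{(2k)}$ is at most $2|\gamma|^2+o(1)$. As $\Psi$ has $2k+1$ zeros, a weighted average of $\Psi^{(2k)}$ vanishes. So $\Psi^{(2k)}$ is uniformly bounded. Since $2k$ of the zeros tend to $0$, Rolle's theorem gives $\Psi^{(j)}(0)=o(1)$ for $j<2k$.

Let $P(s)=s^{2k-1}(1-s)$. Since $\Psi(1)=0$, Taylor's formula gives
\[
\Psi'(1)=\Psi'(1)-2k\Psi(1)=\frac1{(2k-1)!}\int_0^1P'(s)\Psi^{(2k)}(1-s)\,ds+o(1).
\]
The function $P'$ has integral zero, and its positive part has integral $\max P\le\frac14$. Therefore $|\Psi'(1)|\le|\gamma|^2/(2(2k-1)!)+o(1)$. Now $a_k^2=(1+o(1))(k!)^2\ell^{-2k}$ and $(k!)^2\le(2k-1)!$. It follows that
\[
a_k^2|\psi'(t_k)|\le\big(\tfrac12|\gamma|^2+o(1)\big)/\ell .
\]
For $j<k$, apply Lemma 5.4 to the group, with $k-1$ in place of $k$. It gives
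\[
a_j^2|\psi'(t_j)|=O\big(|\theta_{2k-1}-\theta_0|/\ell^2\big)=o(1/\ell).
\]
These estimates and \eqref{gain} contradict \eqref{second}. $\bullet$

\medskip
The constants in (c) do not depend on $T$. This allows us to pass to an infinite horizon.

\head{Theorem 5.5} \emph{Under the hypotheses of Theorem 5.1(c), the limit $\bar C=\lim_{T\to\infty}C_T/T$ exists. There is a stationary $U$-valued source on $\R$, of average power at most $r$, with the following properties.}
\begin{itemize}
\item[(i)] \emph{It has at most $N+2$ switching times in each open unit interval.}
\item[(ii)] \emph{The information $J_T$ of its restriction to $[0,T]$ satisfies $J_T/T\to\bar C$.}
\end{itemize}

\head{Proof.} We first need a continuity estimate. Let $\xi,\xi'$ be random elements of $L_2([0,L],\R^m)$ of norm at most $M$, each observed directly in white noise. Let $\pi$ be the law of $\xi$. The divergence of the output law of a fixed signal $\vartheta$ from the output law of $\xi$ is
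\[
\tfrac12\|\vartheta\|^2-\mathbb E\log\int\exp\Big\{(\vartheta',\vartheta)+\int_0^L(\vartheta',dW)-\tfrac12\|\vartheta'\|^2\Big\}\pi(d\vartheta').
\]
This is $2M$-Lipschitz in $\vartheta$ on the ball of radius $M$. By \eqref{gold} and symmetry, the informations of $\xi$ and $\xi'$ differ by at most $2M\,\mathbb E\|\xi-\xi'\|$.

Let $\mathcal K$ be the set of $U$-valued functions on $\R$ that satisfy (i). It is shift invariant and compact in $L_{2,\mathrm{loc}}$. For a law $\nu$ on $\mathcal K$, let $\mathcal I_L(\nu)$ be the information in the observation $(h*x)\,dt+dW$ on $[0,L]$. The signal $h*x$ is bounded by $A_1=A\|h\|_1$. The functional $\mathcal I_L$ is concave, and the estimate above shows that it is continuous. By (H3), the response to the past of $x$ is bounded in $L_2(0,\infty)$. Hence the same estimate gives
\[
\mathcal I_L(\nu)\le J_L(\nu)+O(\sqrt L).
\]

Take a maximizer for the horizon $T$. Outside $[0,T-\Delta]$, set its signal equal to a fixed symbol of least norm. This gives a law $\nu_T$ on $\mathcal K$. On $[0,T-\Delta]$ the output changes only by a deterministic function. Let $\bar\nu_T$ be the average of the shifts of $\nu_T$ by $s\in[0,T]$.

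For each offset in $[0,L)$, divide $[0,T]$ into windows of length $L$ inside $[0,T-\Delta]$ and a remainder of length at most $2L+\Delta$. The observations on these pieces are independent given $x$. So $C_T$ is at most the sum of their informations. Averaging over the offset and using concavity, we obtain
\[
C_T\le\frac TL\,\mathcal I_L(\bar\nu_T)+\tfrac12A_1^2(2L+\Delta).
\]
Let $T\to\infty$ along a sequence for which $C_T/T$ tends to its upper limit and $\bar\nu_T$ converges to some $\nu$. Then $\nu$ is stationary and has power at most $r$. For every $L$,
\[
\limsup_{T\to\infty}\frac{C_T}T\le\frac{\mathcal I_L(\nu)}L\le\frac{J_L(\nu)}L+O(L^{-1/2})\le\frac{C_L}L+O(L^{-1/2}).
\]
Letting $L\to\infty$ proves the theorem. $\bullet$

\head{Remark 5.6} With $U=\{-A,A\}$, every nonzero stable strictly proper rational filter satisfies (H2$'$) and (H3). Combine Theorem 5.5 with Remark 4.5. For such a filter, the capacity per unit time under the sole constraint $|x(t)|\le A$ is attained by a stationary two-level process with bounded switching rate. The arbitrarily fast switching in \cite{OWZ} is therefore unnecessary for these filters, at every signal to noise ratio.

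\section{Conclusion}
For linear sensors and white receiver noise, capacity is attained under an average power limit and any closed constraint on the instantaneous values. The visible part of the optimal source is unique in law. For finite constellations and smooth responses, the optimal signals are step functions on every interval $[0,T']$ with $T'<T_U$. Under the decay and separation hypotheses of Theorem 5.1(c), their switching rate on $[0,T-\Delta]$ is bounded independently of $T$.

We have not determined the best switching bounds, or the behaviour of smooth channels as $t$ approaches $T_U$. For a general constellation and a response with an abrupt onset, we have shown only that the switching times have finitely many accumulation points before $T_U$. Whether such points occur is open. Nonlinear sensors and noisy sources are not treated here.

\end{document}
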